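# A Short Convergence Proof for Non-Stationary Streaming PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock, Shukla and Yun showed that the noisy power method, started at random, tracks the principal subspace of a slowly drifting spiked covariance. Their proof constructs two auxiliary sequences of subspaces, one backward in time and one forward. We give a proof that constructs neither. It rests on two linear inequalities for the lengths of the signal and noise components of a single vector, and it gives the same accuracy and block size with a slightly faster rate. The initialization factor in the original statement comes from a misquoted lemma and cannot hold as printed. We prove the theorem with the correct factor, and show that ours is the best possible up to an additive 1.

## 1 Introduction

Streaming principal component analysis estimates a leading eigenspace from one pass over the data, with little memory. When the distribution changes during the pass, the target is the eigenspace at the final time. Bienstock, Shukla and Yun (2019), henceforth BSY, model this by independent observations $x_1,\dots,x_T\in\mathbb R^p$ with

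$$
x_t\sim\mathcal N(0,\Sigma_t),\qquad \Sigma_t=A_tA_t^\top+\sigma^2I,\qquad s_k(A_tA_t^\top)\ge\delta>0,\qquad \|\Sigma_t-\Sigma_{t-1}\|\le\gamma. \tag{1}
$$

Here the matrices $A_t\in\mathbb R^{p\times k}$ are deterministic, $k<p$, and $s_k$ is the $k$-th largest singular value. Their main result (their Theorem 3.2) bounds the error of the noisy power method by a term of order $\gamma^{1/3}$ plus a geometrically decaying term.

The difficulty is the random start. Its overlap with the signal subspace can be much smaller than the perturbation caused by one block of data, so the angle to the target need not decrease from one iteration to the next.

### 1.1 Our Contributions

- **A short proof.** Let $u$ and $v$ be the lengths of the signal and noise components of a vector. In place of the ratio $v/u$ we follow the differences $u-\varepsilon v$ and $v-\varepsilon u$. Each obeys a one-step linear inequality that holds for every vector, however poorly aligned (Lemma 3.2). Iterating the two inequalities gives the convergence theorem (Theorem 3.1). The only results we quote are standard facts about nets and Gaussian variables, listed in Appendix A.1.

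- **The cost of initialization.** We show that the factor in front of the geometric term in BSY needs a correction. We also show that every valid choice of this factor follows from our theorem after adding 1 to it (Theorem 2.1). The convergence proof does not depend on this part.

### 1.2 Comparison with existing work

The closest work is BSY and its later version, Bienstock, Jeong, Shukla and Yun (2022). These contain the only proofs of the theorem that we know, and both follow the same plan:

1. Pull a $(p-k)$-dimensional subspace back from the last block, and show that it stays near the noise subspaces and grows slowly. In BSY this requires a case analysis on the ranks of the sample covariances.
2. Push a $k$-dimensional subspace forward, and show that it stays near the signal subspaces and grows quickly.
3. Decompose the random start along the two subspaces and compare the output with the second.

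We retain their idea of studying the whole product of the block covariances, and their splitting of the noise into sampling error and drift. One scalar computation replaces steps 1 and 2. Step 3 reduces to a substitution, because the output is compared directly with the target.

The one-step estimates on $u$ and $v$ from which we start are of the kind used by BSY and by Hardt and Price (2014, Lemma 2.3). Those proofs divide one estimate by the other, which requires a lower bound on $u$. We subtract them, which does not.

### 1.3 Other Related Work

Jain et al. (2016) analyze Oja's algorithm as a single power step with a product of random matrices, and Gu et al. (2026) develop this view without a spectral gap. We treat the random start in the same way. Coupled recurrences for signal and noise components appear in the private power iteration of Nguyen et al. (2026). These papers concern a fixed target.

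Measuring progress by a function that takes both signs is an established idea in dynamical systems. Examples are the cone and squeezing conditions for inertial manifolds (Zelik, 2014; Kostianko and Zelik, 2015) and quadratic cones for switched linear systems (Berger and Jungers, 2021). Bochi and Gourmelon (2009) relate invariant cones to singular value gaps of products. Lemma 3.2 is an elementary cone condition in this tradition, though it uses no result from it.

### 1.4 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P^\perp=I-P$ for an orthogonal projection $P$. The stream consists of $L$ blocks of length $B$, with $T=LB\ge2$. For $1\le l\le L$ put

$$
S_l=\frac1B\sum_{t=(l-1)B+1}^{lB}x_tx_t^\top,\qquad M_l=\Sigma_{lB}.
$$

Let $P_l$ be the orthogonal projection onto $\operatorname{span}(A_{lB})$, and set $P_0=P_1$.

> **Algorithm 1 (Noisy power method).**
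> 1. Draw $G\in\mathbb R^{p\times k}$ with independent $\mathcal N(0,1)$ entries, independently of the data. Let $Q^{(0)}$ be an orthonormal basis of $\operatorname{span}(G)$.
> 2. For $l=1,\dots,L$, let $Q^{(l)}$ be the $p\times k$ orthonormal factor in a QR decomposition of $S_lQ^{(l-1)}$.
> 3. Return $Q^{(L)}$.

The error is $d_L=\|P_L^\perp Q^{(L)}\|$, the sine of the largest principal angle between the output and $\operatorname{span}(A_T)$. The letter $\Theta$ denotes a random variable distributed as the largest principal angle between $\operatorname{span}(G)$ and a fixed $k$-dimensional subspace. By rotation invariance, its law does not depend on that subspace.

We normalize $\|\Sigma_t\|\le1$, as BSY do implicitly when they apply a concentration bound with sub-Gaussian parameter 1, and we fix a constant $C\ge192$. If only $\|\Sigma_t\|\le\Lambda$ is known, rescaling gives the same results with $C\ge192\Lambda^2$. The hypotheses of the theorem are

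$$
\delta\ge\frac{\sigma^2}{8},\qquad \frac{16(Cp\gamma\log T)^{1/3}}{\delta}\le\varepsilon\le\frac14,\qquad B=\left\lceil\frac{64Cp\log T}{\varepsilon^2\delta^2}\right\rceil, \tag{2}
$$

with $\varepsilon>0$. The lower limit on $\varepsilon$ is the $O(\gamma^{1/3}/\delta)$ error floor of BSY. Define

$$
\lambda=\sigma^2+\delta,\qquad \Delta=\frac{\varepsilon\delta}{4},\qquad \alpha=\lambda-\Delta,\qquad \beta=\sigma^2+\Delta,\qquad \rho=\frac{\alpha}{\beta}.
$$

The rate $\phi$ in the proof of BSY is the ratio of the per-step factors in their bounds (5) and (4), also (13) and (12). With $\eta=B\gamma/(\delta-B\gamma)$ and $\kappa=\sqrt{1-(\varepsilon+\eta)^2}$, it is

$$
\phi=\frac{\kappa(\kappa\lambda-\Delta)}{\sigma^2+\Delta}\le\rho .
$$

## 2 Lower Bound for Random Initialization

The theorem of BSY has the form $d_L\le\varepsilon+K\phi^{-L}$. We first determine which factors $K$ are possible.

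**Theorem 2.1 (Lower bound).** *Fix $p$, $k$, $K\ge0$ and $\zeta\in[0,1]$. Suppose that, whenever (1) and (2) hold, $d_L\le\varepsilon+K\phi^{-L}$ with probability at least $1-\zeta-1/T$. Then*

$$
\mathbb P(\tan\Theta\le K)\ge1-\zeta .
$$

**Proof sketch.** With stationary data and long blocks, Algorithm 1 approaches the exact power method, whose error can be computed. The full proof is in Appendix A.2.

BSY print $K=O\big(\sqrt p/(\sqrt p-\sqrt{k-1})\big)$, with failure probability exponentially small in $p-k+1$. For $k=1$ this is a constant $K$ with $\zeta\to0$ as $p\to\infty$. But in that case $\mathbb E\cos^2\Theta=1/p$, so Markov's inequality gives $\mathbb P(\tan\Theta\le K)\le(1+K^2)/p$. The printed factor is therefore impossible.

The slip is one of notation. BSY take the factor from Lemma 2.5 of Hardt and Price (2014), whose bound is $\tau\sqrt d/(\sqrt p-\sqrt{k-1})$. There $d$ is the ambient dimension and $p$ is the number of columns. For $k$ columns in $\mathbb R^p$, that lemma gives a factor of order $\tau\sqrt{pk}$ with failure probability $\tau^{-\Omega(1)}+e^{-\Omega(p)}$. This is the form we prove in (4) below. Theorem 20 of Bienstock et al. (2022) likewise has failure probability $O(1/\tau)+e^{-\Omega(p)}$.

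## 3 Non-Stationary Streaming PCA

We need two bounds from the model, one on the noise within a block and one on the rotation between blocks.

**Lemma 3.1 (Noise and rotation).** *Assume (1) and (2), and let $\nu=\varepsilon\delta/7$. With probability at least $1-T^{-p}$, the following hold for all $1\le l\le L$:*

- **C.1** $\ \|S_l-M_l\|\le\nu$.
- **C.2** $\ \|P_l^\perp P_{l-1}\|\le\nu/\lambda$ *and* $\|P_lP_{l-1}^\perp\|\le\nu/\lambda$.

The routine proof is in Appendix A.3.

**Theorem 3.1 (Convergence).** *Assume (1) and (2). There is a random angle $\Theta$, with the law given in Section 1.4, such that with probability at least $1-T^{-p}$,*

$$
d_L\le\varepsilon+\frac{\rho^{-L}}{\cos\Theta}. \tag{3}
$$

*Consequently, for every $\tau\ge1$, with probability at least $1-\tau^{-1}-2e^{-p/2}-T^{-p}$,*

$$
d_L\le\varepsilon+8\tau\sqrt{pk}\,\rho^{-L}\le\varepsilon+8\tau\sqrt{pk}\,\phi^{-L}. \tag{4}
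$$

**Proof sketch.** Let $\Pi=S_L\cdots S_1$. The first inequality of Lemma 3.2 below gives $s_k(\Pi)\ge\alpha^L$. The second gives $\|P_L^\perp\Pi y\|\le\varepsilon\|\Pi y\|+\beta^L\|y\|$ for every $y$. On a random $k$-dimensional subspace, the first fact bounds $\|y\|$ in terms of $\|\Pi y\|$. The full proof is in Appendix A.4.

**Lemma 3.2 (Two linear inequalities).** *Assume C.1, C.2 and $0<\varepsilon\le1/4$. For any $y_0\in\mathbb R^p$, let $y_l=S_ly_{l-1}$, $u_l=\|P_ly_l\|$ and $v_l=\|P_l^\perp y_l\|$. Then for $1\le l\le L$,*

$$
u_l-\varepsilon v_l\ \ge\ \alpha\,(u_{l-1}-\varepsilon v_{l-1}),\qquad
v_l-\varepsilon u_l\ \le\ \beta\,(v_{l-1}-\varepsilon u_{l-1}). \tag{5}
$$

**Proof sketch.** The triangle inequality bounds $u_l$ from below and $v_l$ from above by linear functions of $u_{l-1}$ and $v_{l-1}$. Subtract $\varepsilon$ times each bound from the other. The full proof is in Appendix A.5.

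Correcting the initialization factor gives up nothing that could have been true. Suppose that $(K,\zeta)$ is any valid pair in the sense of Theorem 2.1. Since $1/\cos\Theta\le1+\tan\Theta$, inequality (3) yields $d_L\le\varepsilon+(K+1)\phi^{-L}$ with probability at least $1-\zeta-T^{-p}$.

**Corollary 3.1 (Number of blocks).** *Under the hypotheses of Theorem 3.1, if $L\ge10\log(8\tau\sqrt{pk}/\varepsilon)$, then $d_L\le2\varepsilon$ with the probability stated for (4). For stationary streaming PCA ($\gamma=0$), every $\varepsilon\in(0,1/4]$ is allowed.*

## 4 Conclusion and Future Work

Convergence of the noisy power method under drift follows from two inequalities about one vector. Their proof needs neither symmetry nor invertibility of $S_l$, so any other concentration bound that supplies C.1 can be substituted. It would be interesting to find inequalities like (5) that hold for single observations in conditional expectation. These might give an equally short analysis of Oja's algorithm under drift.

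## A Appendix

### A.1 Preliminary Results

**Lemma A.1** (Lemma 1, Laurent and Massart (2000)). *If $g_1,\dots,g_n$ are independent standard normal variables, $a_1,\dots,a_n\ge0$ and $s>0$, then*

$$
\mathbb P\Big(\Big|\sum_i a_i(g_i^2-1)\Big|>2\|a\|_2\sqrt s+2\|a\|_\infty s\Big)\le2e^{-s}.
$$

**Lemma A.2** (Lemmas 5.2 and 5.4, Vershynin (2012)). *There is a set $\mathcal W$ of at most $9^p$ unit vectors in $\mathbb R^p$ such that $\|H\|\le2\max_{w\in\mathcal W}|w^\top Hw|$ for every symmetric $H\in\mathbb R^{p\times p}$.*

**Lemma A.3** (Corollary 5.35, Vershynin (2012); Theorem 3.3, Sankar et al. (2006)). *Let $k\le p$. If $G\in\mathbb R^{p\times k}$ and $H\in\mathbb R^{k\times k}$ each have independent standard normal entries, then for every $z>0$,*

$$
\mathbb P(\|G\|>3\sqrt p)\le2e^{-p/2},\qquad \mathbb P(\|H^{-1}\|\ge z)\le2.35\sqrt k/z .
$$

### A.2 Proof of Theorem 2.1

Fix $L$ and an orthogonal projection $P$ of rank $k$. Take $\sigma^2=\delta=1/2$ and $\Sigma_t=\Sigma=(I+P)/2$ for all $t$. Let $B\to\infty$ through the integers, with $T=LB$ and $\varepsilon=\delta^{-1}\sqrt{64Cp\log T/B}$. Take $\gamma=0$, or any positive $\gamma$ small enough for (2). Then (2) holds for large $B$, $\varepsilon\to0$, $B\gamma\to0$ and $\phi\to2$.

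Let $\Theta_l$ be the largest principal angle between $\operatorname{span}(\Sigma^lG)$ and $\operatorname{span}(P)$, and write $\Theta=\Theta_0$. The tangent of $\Theta_l$ is the maximum of $\|P^\perp y\|/\|Py\|$ over nonzero $y\in\operatorname{span}(\Sigma^lG)$. Multiplication by $\Sigma$ halves this ratio for every vector, so $\tan\Theta_L=2^{-L}\tan\Theta$.

By the law of large numbers, each $S_l$ tends to $\Sigma$ in probability. Since $\Sigma$ is invertible, $d_L\to\sin\Theta_L$ in probability. Passing to the limit in the hypothesis gives

$$
\mathbb P(2^L\sin\Theta_L\le K)\ge1-\zeta\qquad\text{for every }L.
$$

As $L\to\infty$, the quantity $2^L\sin\Theta_L=\tan\Theta/\sqrt{1+4^{-L}\tan^2\Theta}$ increases to $\tan\Theta$. These events therefore decrease to $\{\tan\Theta\le K\}$. ∎

### A.3 Proof of Lemma 3.1

Let $B_0=64Cp\log T/(\varepsilon\delta)^2$ and $s=3p\log T$. Since $\varepsilon\delta\le1/4$, we have $T\ge B\ge B_0\ge\max(63,s)$. The lower limit on $\varepsilon$ in (2) says that $B_0\gamma\le\varepsilon\delta/64$. As $B\le B_0+1\le\frac{64}{63}B_0$, it follows that

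$$
B\gamma\le\varepsilon\delta/63 .
$$

*Noise.* For a unit vector $w$, the variable $w^\top(S_l-\mathbb ES_l)w$ has the form $\sum_t a_t(g_t^2-1)$, with $B$ terms and $a_t=w^\top\Sigma_tw/B\in[0,1/B]$. By Lemma A.1, its absolute value is at most $2\sqrt{s/B}+2s/B\le4\sqrt{s/B}$, except with probability $2e^{-s}$. Lemma A.2 and a union bound give

$$
\max_l\|S_l-\mathbb ES_l\|\le8\sqrt{s/B}\le\sqrt{Cp\log T/B}\le\varepsilon\delta/8,
$$

except with probability $2L\,9^p\,T^{-3p}\le T^{-p}$. Also $\|\mathbb ES_l-M_l\|\le B\gamma$ by (1). Since $\frac18+\frac1{63}<\frac17$, C.1 follows.

*Rotation.* C.2 is trivial for $l=1$. For $l\ge2$, let $\{i,j\}=\{l-1,l\}$ and write $N_i=M_i-\sigma^2I$ and $N_j=M_j-\sigma^2I$. Then $P_i^\perp N_i=0$ and $P_j=N_jN_j^+$, where the pseudoinverse $N_j^+$ has norm at most $1/\delta$. Using $\lambda\le9\delta$ in the last step,

$$
\|P_i^\perp P_j\|=\|P_i^\perp(N_j-N_i)N_j^+\|\le\frac{B\gamma}{\delta}\le\frac{\varepsilon}{63}\le\frac{\nu}{\lambda}.
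$$

The two choices of $(i,j)$, one of them transposed, give C.2. ∎

### A.4 Proof of Theorem 3.1

Let $\Pi=S_L\cdots S_1$. Let the columns of $V\in\mathbb R^{p\times k}$ be top $k$ right singular vectors of $\Pi$, chosen as a function of the data alone, and put $\cos\Theta=s_k(V^\top Q^{(0)})$. Since $V$ is independent of $G$, the angle $\Theta$ has the stated law, and $\cos\Theta>0$ almost surely.

Work on the event of Lemma 3.1. Because $\alpha,\beta>0$, the inequalities (5) can be iterated whatever the signs of their two sides. For every starting vector $y=y_0$ they give

$$
u_L\ge\alpha^L(u_0-\varepsilon v_0),\qquad v_L\le\varepsilon u_L+\beta^Lv_0. \tag{6}
$$

On the $k$-dimensional space $\operatorname{span}(P_0)$ we have $v_0=0$, so $\|\Pi y\|\ge\alpha^L\|y\|$ there. Hence $s_k(\Pi)\ge\alpha^L$. It follows that for $y\in\operatorname{span}(Q^{(0)})$,

$$
\|\Pi y\|\ge s_k(\Pi)\,\|V^\top y\|\ge\alpha^L\cos\Theta\,\|y\|. \tag{7}
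$$

In particular, no iteration loses rank, and $\operatorname{span}(Q^{(L)})$ consists of the vectors $\Pi y$ with $y\in\operatorname{span}(Q^{(0)})$. For each such vector, (6) and (7) give

$$
\|P_L^\perp\Pi y\|\le\varepsilon\|\Pi y\|+\beta^L\|y\|\le\Big(\varepsilon+\frac{\rho^{-L}}{\cos\Theta}\Big)\|\Pi y\|.
$$

This proves (3).

For (4), write $G=Q^{(0)}R$, so that $\|R\|=\|G\|$. The matrix $H=V^\top G$ has independent standard normal entries, and

$$
1/\cos\Theta=\|RH^{-1}\|\le\|G\|\,\|H^{-1}\|.
$$

By Lemma A.3 with $z=2.35\,\tau\sqrt k$, this is at most $8\tau\sqrt{pk}$, except with probability $\tau^{-1}+2e^{-p/2}$. ∎

### A.5 Proof of Lemma 3.2

Write $y,u,v$ for $y_{l-1},u_{l-1},v_{l-1}$, and let $\omega=\nu/\lambda\le1/4$. Split $y=P_{l-1}y+P_{l-1}^\perp y$. By C.2 and Pythagoras, $\|P_lP_{l-1}y\|\ge\sqrt{1-\omega^2}\,u\ge(1-\omega^2)u$. Hence

$$
\|P_ly\|\ge(1-\omega^2)u-\omega v,\qquad \|P_l^\perp y\|\le\omega u+v .
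$$

The matrix $M_l$ commutes with $P_l$. Its eigenvalues are at least $\lambda$ on $\operatorname{span}(P_l)$ and equal to $\sigma^2$ on the orthogonal complement. By C.1, $\|(S_l-M_l)y\|\le\nu(u+v)$. Since $\sigma^2\omega\le\lambda\omega=\nu$, we obtain

$$
\begin{aligned}
u_l&\ge\lambda\|P_ly\|-\nu(u+v)\ \ge\ \big(\lambda-\tfrac54\nu\big)u-2\nu v,\\
v_l&\le\sigma^2\|P_l^\perp y\|+\nu(u+v)\ \le\ \big(\sigma^2+\tfrac54\nu\big)v+2\nu u .
\end{aligned}
$$

Subtract $\varepsilon$ times each line from the other. As $\varepsilon\le1/4$ and $\nu=\varepsilon\delta/7$, the error terms in the resulting coefficients satisfy

$$
\tfrac54\nu+2\varepsilon\nu\le\tfrac74\nu=\Delta,\qquad 2\nu+\tfrac54\varepsilon\nu\le3\nu\le\varepsilon\delta/2 .
$$

With $m=\sigma^2+\delta/2=\lambda-\delta/2$, this leaves

$$
u_l-\varepsilon v_l\ge\alpha u-\varepsilon m v,\qquad v_l-\varepsilon u_l\le\beta v-\varepsilon m u .
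$$

Since $\beta\le m\le\alpha$ and $u,v\ge0$, both inequalities in (5) follow. ∎

### A.6 Proof of Corollary 3.1

From $\sigma^2\le8\delta$ and $\Delta\le\delta/16$ we get $\rho\ge143/129>e^{1/10}$. The assumed bound on $L$ therefore makes $8\tau\sqrt{pk}\,\rho^{-L}\le\varepsilon$ in (4). ∎
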